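# A three-term conjugate gradient-type algorithm for equations that are monotone up to an unknown linear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabi'u and Shah proved that a three-term Conjugate Gradient (CG) projection method satisfies $\liminf\|F(x_k)\|=0$ for solvable monotone Lipschitz equations in $R^n$. We modify the method and obtain this conclusion without monotonicity or Lipschitz continuity. It suffices that $F$ be continuous and satisfy the Minty condition after multiplication by an unknown nonsingular matrix with known diagonal blocks of order at most $b$. The case $b=n$ allows every nonsingular matrix. If $F$ is Lipschitz, the best residual decreases linearly without any error bound, and accuracy $\varepsilon$ costs $O(nb\log(1/\varepsilon))$ evaluations plus a term independent of $\varepsilon$. For equal blocks and small $\varepsilon$, we prove that this order is optimal among deterministic methods. A randomized variant needs more evaluations but only polynomially many arithmetic operations. Neither variant is matrix-free.

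**Mathematics Subject Classification.** 90C30, 65H10, 90C60.

**Keywords.** Monotone equations, three-term conjugate gradient method, Minty condition, evaluation complexity.

## 1. Introduction

We consider the system
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ is continuous and only its values are available. For general Lipschitz maps, the cost of solving (1.1) can be exponential in $n$ [8]. Derivative-free methods therefore need some structure, and the usual choice is monotonicity.

Many methods for monotone equations combine a CG direction with the hyperplane projection of Solodov and Svaiter [16], see for example [4, 10]. Write $F_k=F(x_k)$. Sabi'u and Shah [15] used the three-term direction of Narushima *et al.* [11],
$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),\qquad d_{-1}=0, \tag{1.2}$$
with two parameters $\beta_k^1,\beta_k^2$ of Dai–Liao type. For constants $\tau,\delta>0$ and $\gamma\in(0,1)$, they take the largest $\alpha_k\in\{\tau\gamma^j:j\ge0\}$ for which $w_k=x_k+\alpha_kd_k$ satisfies
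$$-F(w_k)^Td_k\ge\delta\alpha_k\|F(w_k)\|\|d_k\|^2, \tag{1.3}$$
and then set
$$x_{k+1}=x_k-\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}F(w_k). \tag{1.4}$$
Their main result [15, Theorem 3.4] is that $\liminf\|F_k\|=0$ when $F$ is monotone, Lipschitz and has a zero.

Stronger results are available for related methods. Hamiss *et al.* [7] remove the Lipschitz assumption. Kimiaei *et al.* [9] reach $\|F(x)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, and obtain a linear rate under an error bound. Anchoring gives $O(\varepsilon^{-1})$, which is optimal when the dimension is unrestricted [18]. In a given dimension, cutting-plane methods solve monotone problems at a linear rate [12].

Monotonicity itself can be relaxed to the Minty condition
$$F(x)^T(x-x^*)\ge0,\quad\forall x\in R^n, \tag{1.5}$$
see [17]. For an $L$-Lipschitz map, a violation of (1.5) by $\rho\|F(x)\|^2$ with $\rho<1/L$ can also be tolerated [1]. The work closest to ours is that of Anagnostides *et al.* [2]. Under the Minty condition, they obtain a complexity polynomial in $n$ and $\log(1/\varepsilon)$ by cutting an ellipsoid after an extragradient step. They also treat harmonic games, where the condition holds after an unknown positive reweighting, by making the weights additional variables.

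All these conditions depend on how the equations are written. Exchanging two equations, or changing the sign of one, preserves the solutions but can destroy every one of them. Our aim is to remove this dependence. We assume only that
$$F(x)^TM^*(x-x^*)\ge0,\quad\forall x\in R^n, \tag{1.6}$$
for some **unknown** nonsingular matrix $M^*$, which need not be symmetric or definite. Let $M^*$ have known diagonal blocks of order at most $b$, where $b=n$ is no restriction, and put $\chi=\operatorname{cond}(M^*)(1+\|x^*\|)$. We keep the direction (1.2), with a bounded $\beta_k$, and a line search of the type (1.3). We replace (1.4) by a cut in a space of affine maps. For the resulting algorithm we prove the following.

- If $F$ is continuous and satisfies (1.6), then either a zero is found or $\liminf\|F_k\|=0$.
- If $F$ is also $L$-Lipschitz, then a point with $\|F(x)\|\le\varepsilon$ is found within
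$$O\big(nb\,[\,b\log(2n\chi)+\log(2+L/\varepsilon)\,]\big) \tag{1.7}$$
evaluations. No knowledge of $L$ or $\chi$ is needed.
- For equal blocks, $L=1$, $\chi\le3$ and $\varepsilon\le(2n)^{-54}$, every deterministic method needs $\Omega(nb\log(1/\varepsilon))$ evaluations in the worst case.

Every solvable monotone equation satisfies (1.6) with $b=1$, and (1.7) then has the familiar order of cutting-plane methods. The gain lies in the class of equations. We know of no earlier polynomial bound under (1.6) with a general $M^*$, and of no earlier lower bound of order $n^2\log(1/\varepsilon)$ for it.

The use of strict cuts and the lifting of unknown weights are taken from [2]. Querying at a fixed point of the current affine map is a device from equilibrium computation [14, 19], where the output is a distribution rather than a zero. The new difficulty is that nonsingular matrices, unlike positive weights, do not form a convex set, and singular matrices may satisfy (1.6) without locating a solution. Lemma 3.3 overcomes this.

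Section 2 derives the algorithm and Section 3 proves its convergence. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Lifted three-term conjugate gradient-type algorithm

Fix a partition of the coordinates into blocks of size at most $b$, and let $\mathcal M$ be the space of the corresponding block-diagonal matrices. Vector norms are Euclidean, $\|M\|$ is the spectral norm, and $\log$ is the natural logarithm. We assume that:

(i) $F$ is continuous.

(ii) Condition (1.6) holds for some $x^*\in R^n$ and some nonsingular $M^*\in\mathcal M$.

Putting $x=x^*+t(M^*)^{-1}u$ in (1.6) and letting $t\downarrow0$ gives $F(x^*)^Tu\ge0$ for every $u$. Hence $F(x^*)=0$.

For $b=n$, assumption (ii) covers every map $F(x)=AG(Bx)$, where $A,B$ are nonsingular and $G$ is monotone with a zero: take $M^*=A^{-T}B$. In particular, it covers all nonsingular linear systems.

The projection (1.4) cannot handle this class. Take $F(x)=(x_2,x_1)^T$, the identity with its two equations exchanged, and start at $(1,-1)^T$. On the line through this point $F(x)=-x$. Thus (1.2)–(1.4) give $d_k=x_k$ and $x_{k+1}=(1+\alpha_k)x_k$, and the residual increases at every step.

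We therefore search for $M^*$ and $x^*$ together. Let $\mathcal Z=\mathcal M\times R^n$ carry the Euclidean inner product of all entries. Its dimension $m$ satisfies $2\le m\le2nb$. For $w\in R^n$, define $a(w)\in\mathcal Z$ by
$$\langle a(w),Z\rangle=F(w)^T(Mw-q),\qquad Z=(M,q).$$
Scale $M^*$ so that $Z^*=(M^*,M^*x^*)$ has norm $1/2$. Then
$$\langle a(w),Z^*\rangle\ge0,\qquad\|a(w)\|\le\|F(w)\|\sqrt{1+\|w\|^2}. \tag{2.1}$$
So each evaluation of $F$ gives a linear inequality for $Z^*$.

The algorithm keeps a convex body $K_k\ni Z^*$ with centroid $c_k$. The matrix part of $c_k$ may be singular, so we select a point $Z_k$ from the shrunken body
$$K_k'=c_k+\frac1{2m}(K_k-c_k).$$
The selection uses the function
$$\Delta(Z)=\min_i|\det M^{(i)}|,$$
where $M^{(i)}$ are the diagonal blocks of $M$. Once a normal $a_k$ has been found, we cut with
$$H_k=\{Z:\langle a_k,Z-Z_k\rangle\ge0\}.$$
We propose two choices.

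**Choice I.** Let $Z_k$ maximize $\Delta$ over $K_k'$, with ties broken by a fixed rule. Set $K_{k+1}=K_k\cap H_k$.

**Choice II.** Fix $\eta\in(0,1)$. Here $K_k=\{c_k+B_ku:\|u\|\le1\}$ is an ellipsoid. Draw $\lceil\log_2((k+1)(k+2)/\eta)\rceil$ independent uniform points of $K_k'$, and let $Z_k$ be one with the largest $\Delta$. With $e=B_k^Ta_k/\|B_k^Ta_k\|$, apply the shallow-cut update (see [5])
$$c_{k+1}=c_k+\frac{B_ke}{2m+2},\qquad B_{k+1}=B_k\big(\lambda_2I+(\lambda_1-\lambda_2)ee^T\big), \tag{2.2}$$
where $\lambda_1=\frac{2m+1}{2m+2}$ and $\lambda_2^2=\frac{4m^2-1}{4m^2-4}$.

**Algorithm 2.1** (Lifted three-term CG).

**Step 0.** Let $K_0$ be the unit ball of $\mathcal Z$. Set $\alpha_{-1}=1/4$, $d_{-1}=0$ and $k=0$.

**Step 1.** Select $Z_k=(M_k,q_k)$ by Choice I or Choice II. If $\|Z_k\|>1$, set $a_k=-Z_k$ and $(x_k,d_k,\alpha_k)=(x_{k-1},d_{k-1},\alpha_{k-1})$, and go to Step 5.

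**Step 2.** Set $x_k=M_k^{-1}q_k$. If $F_k=0$, stop. Otherwise compute $d_k$ by (1.2), with any $\beta_k$ such that $|\beta_k|\|d_{k-1}\|\le\|F_k\|$.

**Step 3.** Find the largest $\alpha_k\in\{2^{-j}\alpha_{k-1}:j\ge0\}$ for which $w_k=x_k+\alpha_kM_k^{-1}d_k/\|d_k\|$ satisfies
$$-F(w_k)^Td_k\ge\alpha_k\|F(w_k)\|\|d_k\|. \tag{2.3}$$

**Step 4.** If $F(w_k)=0$, stop. Otherwise set $a_k=a(w_k)$.

**Step 5.** Form $K_{k+1}$ according to the selected choice.

**Step 6.** Increase $k$ by one and return to Step 1.

The parameters of [15] may be used in Step 2 after truncation. The bounds below hold for every admissible $\beta_k$, including $\beta_k=0$. Since the second term of (1.2) is orthogonal to $F_k$,
$$F_k^Td_k=-\|F_k\|^2,\qquad\|F_k\|\le\|d_k\|\le\sqrt2\,\|F_k\|. \tag{2.4}$$

## 3. Convergence analysis

Assumptions (i) and (ii) are in force until Corollary 3.6. We use two classical inequalities.

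**Lemma 3.1** ([6], [3]). *Let $K\subset R^m$ be a convex body.*

*(a) Every closed half-space containing the centroid of $K$ contains at least the fraction $1/\mathrm e$ of its volume.*

*(b) If $p$ is a real polynomial of degree at most $b$ and $S\subset K$ has positive measure, then*
$$\sup_K|p|\le\Big(\frac{4m\operatorname{vol}K}{\operatorname{vol}S}\Big)^b\sup_S|p|.$$

Put $\theta=1/6$ for Choice I and $\theta=1/(8m+8)$ for Choice II.

**Lemma 3.2.** *Algorithm 2.1 is well defined (almost surely for Choice II). At every completed iteration,*
$$Z^*\in K_k\cap H_k\subset K_{k+1},\qquad\operatorname{vol}K_{k+1}\le\mathrm e^{-\theta}\operatorname{vol}K_k. \tag{3.1}$$

*Proof.* Suppose that $K_k$ is a convex body containing $Z^*$, as is true for $k=0$. The zero set of $\Delta$ has measure zero, so $M_k$ is nonsingular (almost surely for Choice II).

Let $w$ be a trial point in Step 3, with step $\alpha\le1/4$, and suppose that
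$$\|F(w)-F_k\|\le\|F_k\|/4. \tag{3.2}$$
By (2.4),
$$-F(w)^Td_k\ge\Big(\frac1{\sqrt2}-\frac14\Big)\|F_k\|\|d_k\|\ge\frac5{16}\|F_k\|\|d_k\|\ge\alpha\|F(w)\|\|d_k\|.$$
Thus (3.2) implies acceptance, and the line search terminates by continuity. Since $M_kx_k=q_k$, inequality (2.3) gives
$$\langle a_k,Z_k\rangle=\alpha_k\frac{F(w_k)^Td_k}{\|d_k\|}\le-\alpha_k^2\|F(w_k)\|<0. \tag{3.3}$$
By (2.1), $Z^*$ is then interior to $H_k$. If instead $\|Z_k\|>1$, then $H_k$ contains the whole unit ball. In both cases $a_k\ne0$, and $K_k\cap H_k$ is a convex body containing $Z^*$.

For Choice I, write $Z_k=(1-t)c_k+tZ'$ with $t=1/(2m)$ and $Z'\in K_k$. The set
$$(1-t)\{Z\in K_k:\langle a_k,Z-c_k\rangle<0\}+tZ'$$
lies in $K_k\setminus H_k$. By Lemma 3.1(a), its volume is at least $(1-t)^m\operatorname{vol}K_k/\mathrm e\ge\operatorname{vol}K_k/(2\mathrm e)$. Since $1/(2\mathrm e)>1/6$, (3.1) follows.

For Choice II, a point $c_k+B_ku$ of $K_k\cap H_k$ satisfies $\xi:=e^Tu\in[-1/(2m),1]$. It belongs to $K_{k+1}$ whenever
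$$\frac{(\xi-1/(2m+2))^2}{\lambda_1^2}+\frac{1-\xi^2}{\lambda_2^2}\le1.$$
The left side is convex in $\xi$ and equals $1$ at both endpoints, so the inclusion holds. Finally,
$$\log(\lambda_1\lambda_2^{m-1})\le-\frac1{2m+2}+\frac{m-1}2\cdot\frac3{4m^2-4}=-\frac1{8m+8}.\qquad\square$$

The next lemma keeps $M_k$ away from singularity, however thin $K_k$ becomes. Define
$$\sigma=\big((5mn)^3\chi\big)^{-b}. \tag{3.4}$$

**Lemma 3.3.** *For Choice I, we have*
$$\Delta(Z_k)\ge\sigma,\quad\forall k. \tag{3.5}$$
*For Choice II, (3.5) holds with probability at least $1-\eta$.*

*Proof.* From $1/2=\|Z^*\|\le\sqrt n\,\|M^*\|(1+\|x^*\|)$, every singular value of $M^*$ is at least $(2\sqrt n\chi)^{-1}$. Hence
$$\Delta(Z^*)\ge(2\sqrt n\chi)^{-b}. \tag{3.6}$$

Let $p_i(t)$ be the determinant of the $i$th block of $c_k+t(Z^*-c_k)$. Then $\deg p_i\le b$ and $|p_i(1)|\ge\Delta(Z^*)>0$. Together these polynomials have at most $n$ complex roots. The real numbers within distance $1/(5mn)$ of a root form a set of measure at most $2/(5m)<1/(2m)$. So there is $t\in[0,1/(2m)]$ with $|t-\zeta|\ge1/(5mn)$ for every root $\zeta$. For this $t$,
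$$\frac{|t-\zeta|}{|1-\zeta|}\ge\frac{|t-\zeta|}{1+|t-\zeta|}\ge\frac1{6mn}.$$
Factoring $p_i$ gives $|p_i(t)|\ge(6mn)^{-b}|p_i(1)|$ for all $i$. Since $Z^*\in K_k$, the point $c_k+t(Z^*-c_k)$ belongs to $K_k'$. Therefore
$$\max_{K_k'}\Delta\ge(6mn)^{-b}\Delta(Z^*). \tag{3.7}$$
Together with (3.6), this proves (3.5) for Choice I.

For Choice II, apply Lemma 3.1(b) to each polynomial $\det M^{(i)}$ on $K_k'$. The set where its modulus is at most $(8mn)^{-b}$ times its maximum has relative volume at most $1/(2n)$. There are at most $n$ blocks. Hence, given the past, each sample $Z$ satisfies
$$\Delta(Z)\ge(48m^2n^2)^{-b}\Delta(Z^*)\ge\sigma$$
with probability at least $1/2$. All samples of iteration $k$ fail with probability at most $\eta/((k+1)(k+2))$, and these numbers sum to $\eta$. $\square$

**Remarks**

(1) If $\|Z_k\|\le1$, all singular values of $M_k$ are at most $1$, so the smallest is at least $\Delta(Z_k)$. Under (3.5), every trial point $w$ with step $\alpha$ therefore satisfies
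$$\|x_k\|\le1/\sigma,\qquad\|w-x_k\|\le\alpha/\sigma,\qquad\sqrt{1+\|w\|^2}\le2/\sigma. \tag{3.8}$$

(2) The map $F$ is uniformly continuous on the ball $\mathcal B=\{x:\|x\|\le2/\sigma\}$. For each $\varepsilon>0$, fix $r=r(\varepsilon)\in(0,1]$ such that
$$x,y\in\mathcal B,\quad\|x-y\|\le r\quad\Longrightarrow\quad\|F(x)-F(y)\|\le\varepsilon/4. \tag{3.9}$$

**Lemma 3.4.** *Let (3.5) hold, and suppose that $\|F_j\|>\varepsilon$ at the iterations $j$ performed so far. Then $\alpha_j\ge\sigma r/2$, and at most $\log_2(1/(\sigma r))$ trial steps have been rejected in total. Moreover, every body $K_j$ constructed so far contains the ball with centre $Z^*$ and radius*
$$\varrho=\sigma^3r^2/8.$$

*Proof.* By (3.8) and (3.9), a trial step $\alpha\le\sigma r$ satisfies (3.2) and is accepted. The step starts at $1/4\ge\sigma r/2$, never increases, and is halved at each rejection. This proves the first two claims.

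Let $\|Z-Z^*\|\le\varrho$. Then $\|Z\|\le1$, so $Z\in K_0$, and $Z\in H_j$ whenever $\|Z_j\|>1$. At any other iteration, (2.1), (3.8) and (3.3) give
$$\langle a_j,Z\rangle\ge-\frac{2\varrho}\sigma\|F(w_j)\|\ge-\alpha_j^2\|F(w_j)\|\ge\langle a_j,Z_j\rangle.$$
Thus $Z\in H_j$ again, and the last claim follows from (3.1). $\square$

**Theorem 3.5.** *Let $F$ satisfy (i) and (ii), and let $\{x_k\}$ be generated by Algorithm 2.1. The following statements hold for Choice I, and they hold with probability at least $1-\eta$ for Choice II.*

*(a) For every $\varepsilon>0$, a point with $\|F(x)\|\le\varepsilon$ is found at some iteration*
$$k\le k_\varepsilon:=\frac m\theta\log\frac8{\sigma^3r(\varepsilon)^2}, \tag{3.10}$$
*after at most $3k_\varepsilon$ evaluations of $F$.*

*(b) Either the algorithm stops at a zero of $F$, or $\{x_k\}$ is bounded and*
$$\liminf_{k\to\infty}\|F_k\|=0.$$

*Proof.* By Lemma 3.3, we may assume (3.5). Suppose that iterations $0,\dots,k-1$ are completed with $\|F_j\|>\varepsilon$. Lemmas 3.2 and 3.4 give
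$$\varrho^m\operatorname{vol}K_0\le\operatorname{vol}K_k\le\mathrm e^{-\theta k}\operatorname{vol}K_0,$$
that is, $k\le k_\varepsilon$. So at some iteration $k\le k_\varepsilon$ we have $\|F_k\|\le\varepsilon$ or $F(w_k)=0$.

Apart from rejected trials, each iteration uses at most two evaluations. The total is therefore at most
$$2(k_\varepsilon+1)+\log_2(1/(\sigma r))\le3k_\varepsilon,$$
where we used $m/\theta\ge12$. This proves (a).

In an infinite run no $F_k$ vanishes, while $\inf_k\|F_k\|=0$ by the argument above. Hence the lower limit is zero. Boundedness follows from (3.8). $\square$

**Corollary 3.6.** *In addition to (i) and (ii), suppose that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ on $\mathcal B$, where $0<\nu\le1$. Put*
$$\Lambda=b\log(2n\chi)+\nu^{-1}\log(2+L/\varepsilon).$$
*Then Choice I finds a point with $\|F(x)\|\le\varepsilon$ within $O(nb\Lambda)$ evaluations. With probability at least $1-\eta$, Choice II does so within $O(n^2b^2\Lambda)$ iterations and evaluations. The implied constants are absolute. In particular, the smallest residual found converges to zero R-linearly.*

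*Proof.* Take $r=\min\{1,(\varepsilon/(4L))^{1/\nu}\}$ in (3.10), and use (3.4) and $m\le2nb\le2n^2$. $\square$

Choice I is meant to minimize evaluations, and we claim no efficient way of computing its points $Z_k$. Choice II is explicit. It stores $O(m^2)$ numbers, and iteration $k$ costs $O(m^2\log((k+2)/\eta))$ operations in real arithmetic, including the random draws.

For comparison, we record how far the unmodified method of [15] extends. The argument is the standard one for projection methods. The example in Section 2 shows that the restriction $M^*=I$ cannot simply be dropped.

**Proposition 3.7.** *Let $F$ be continuous and satisfy (1.5). Suppose that (1.2)–(1.4) generate an infinite sequence with $F_k\ne0$ and $F(w_k)\neq0$, and that*
$$|\beta_k|\le C\|F_k\|\|F_k-F_{k-1}\|/\|F_{k-1}\|^2$$
*for a constant $C$, as holds for both parameters of [15]. Then $\liminf\|F_k\|=0$.*

*Proof.* By (1.3) and (1.5), the hyperplane in (1.4) separates $x_k$ from $x^*$. Hence
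$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2,\qquad\|x_{k+1}-x_k\|\ge\delta\alpha_k^2\|d_k\|^2.$$
So $\{x_k\}$ is bounded, $x_{k+1}-x_k\to0$ and $\alpha_k\|d_k\|\to0$.

Suppose that $\inf\|F_k\|>0$. Uniform continuity on bounded sets gives $\beta_k\to0$, so $\{d_k\}$ is bounded. Since $\|d_k\|\ge\|F_k\|$, we also have $\alpha_k\to0$. Thus the step $\alpha_k/\gamma$ violates (1.3) for all large $k$. At that step, the left side of (1.3) is $\|F_k\|^2+o(1)$ and the right side is $o(1)$, a contradiction. $\square$

## 4. Worst-case problems

This section shows that the factor $nb$ in (1.7) is necessary. Throughout, $b$ divides $n$ and all blocks have size $b$. We use a resisting oracle in the manner of Nemirovski and Yudin [13]. We first construct its answers and then extend them to a Lipschitz map.

**Lemma 4.1.** *Let $0<\mu\le(2n)^{-18}$ and $N=\lfloor nb\log(1/\mu)/18\rfloor$. There is a rule that assigns to points $y_1,\dots,y_N\in R^n$ unit vectors $g_1,\dots,g_N$, with $g_k$ depending only on $y_1,\dots,y_k$, and that has the following property. There exist $M^*\in\mathcal M$ and $x^*$ with $\|M^*-I\|\le1/8$ and $\|x^*\|\le1$ such that*
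$$g_k^TM^*(y_k-x^*)\ge\frac\mu5(1+\|y_k\|),\qquad k=1,\dots,N. \tag{4.1}$$

*Proof.* Put $p=\lceil b/2\rceil$, $l=b-p+1$, $t_0=\lceil p/2\rceil$ and $\kappa=1/(8n)$. Write the coordinates of a block as $(s,z)\in R^{p-1}\times R^l$, and let $\hat s=(1,s)\in R^p$. On each block, the map $v(x)=M^*(x-x^*)$ will have the form
$$v(s,z)=(s-s^*,\ z-A\hat s), \tag{4.2}$$
where $\|s^*\|\le\kappa\sqrt b$ and the rows $A_1,\dots,A_l$ of $A$ lie in $[-\kappa,\kappa]^p$.

For such data $\|A\|\le\kappa b\le1/8$, so $\|M^*-I\|\le1/8$. Each block of $x^*$ has squared norm at most $5\kappa^2b^2$, so $\|x^*\|\le1$.

A point $y$ with $\|y\|>4$ receives $g=y/\|y\|$. Then $g^Tv(y)\ge\frac78\|y\|-\frac98$, which implies (4.1). For the other points it suffices to ensure $g^Tv(y)\ge\mu$.

We use the blocks one after another. For the current block we keep convex bodies $C_1,\dots,C_l$ of candidates for the rows, initially equal to $[-\kappa,\kappa]^p$. We also keep a list $\hat s_1,\dots,\hat s_t$, initially empty. Let $(s,z)$ be the part of $y$ in this block. The answer $g$ vanishes outside the block and is chosen as follows.

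*Case 1.* For some $i$ and some sign, the set $\{a\in C_i:\pm(z_i-a^T\hat s)\ge\mu\}$ has at least one third of the volume of $C_i$. Replace $C_i$ by this set, and let $g$ be the coordinate vector of $z_i$ with the same sign.

*Case 2.* Otherwise, the slab $|z_i-a^T\hat s|<\mu$ contains more than one third of $C_i$, for every $i$. Let $W$ be the length of the range of $a^T\hat s$ on $C_i$. The body $C_i$ contains the two cones that join any level section of this functional to a maximizer and a minimizer. So for $a$ uniform in $C_i$, the density of $a^T\hat s$ is at most $p/W$. Hence $1/3\le2\mu p/W$, that is,
$$W\le6p\mu. \tag{4.3}$$
If $\hat s$ is farther than $\kappa/2$ from the span of the list, append it. This always happens when the list is empty. If the list now has $t_0$ members, close the block and process the same point $y$ with the next block.

If the block stays open, its list has length $1\le t<t_0$, so $2t<p$. When a member has just been appended, choose a unit vector $u_t\in R^{p-1}$ orthogonal to $s_1,\dots,s_t$ and to $u_1,\dots,u_{t-1}$. This is possible because $2t-1<p-1$. Whether or not a member was appended, answer $g=(-u_t,0)$. Since $(0,u_t)$ is orthogonal to the list, $|u_t^Ts|\le\kappa/2$.

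At the end, choose in each block any $A_i\in C_i$, and set $s^*=\kappa\sum_tu_t$. Answers of Case 1 satisfy $g^Tv(y)\ge\mu$ by construction. Answers of Case 2 satisfy
$$g^Tv(y)=\kappa-u_t^Ts\ge\kappa/2\ge\mu.$$

It remains to show that the blocks suffice for $N$ points. Consider a closed block. Complete $\hat s_1,\dots,\hat s_{t_0}$ by an orthonormal basis of their orthogonal complement. The resulting matrix has determinant at least $(\kappa/2)^{t_0}$ in modulus. By (4.3), it maps each $C_i$ into a box with $t_0$ sides of length $6p\mu$ and $p-t_0\le t_0$ sides of length $2\kappa\sqrt p$. Therefore
$$\frac{\operatorname{vol}C_i}{(2\kappa)^p}\le\Big(\frac{6p^{3/2}\mu}{\kappa^2}\Big)^{t_0}\le(384\,n^{7/2}\mu)^{t_0}\le\mu^{t_0/2}.$$

Each answer of Case 1 divides the volume of a single $C_i$ by at most $3$. Since $l\ge b/2$ and $t_0\ge b/4$, the block has supplied at least
$$\frac{l\,t_0\log(1/\mu)}{2\log3}\ge\frac{b^2}{18}\log\frac1\mu$$
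answers. So the last of the $n/b$ blocks cannot be closed before $N$ points have been answered. $\square$

**Theorem 4.2.** *Let $0<\varepsilon\le(2n)^{-54}$. For every deterministic method that accesses $F$ only through its values, there is a $1$-Lipschitz map $F$ with a unique zero, satisfying (ii) with $\chi\le3$, such that $\|F\|>\varepsilon$ at each of the first*
$$\Big\lfloor\frac{nb}{54}\log\frac1\varepsilon\Big\rfloor$$
*points evaluated by the method. A returned point is counted as evaluated.*

*Proof.* Apply Lemma 4.1 with $\mu=\varepsilon^{1/3}$, and put $\rho=\mu/20$. When the method asks for $y_k$, determine $g_k$ and define
$$h_k(x)=\max_{j\le k}\max\{0,\,1-\|x-y_j\|/\rho\},\qquad h_0=0.$$
Reply with $16\mu^2\sum_{j\le k}(h_j(y_k)-h_{j-1}(y_k))g_j$. After $N$ points, take $v(x)=M^*(x-x^*)$ from the lemma and set
$$F=16\mu^2G,\qquad G=\sum_{j=1}^N(h_j-h_{j-1})g_j+(1-h_N)\frac v{\max\{1,\|v\|\}}. \tag{4.4}$$
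Since $h_j(y_k)=1$ for $j\ge k$, this map agrees with all the replies.

The weights $h_j-h_{j-1}$ and $1-h_N$ are nonnegative and sum to one. The weight of $g_j$ is positive only where $\|x-y_j\|<\rho$. At such points, (4.1) and $\|M^*\|\le9/8$ give
$$g_j^Tv(x)\ge\frac\mu7(1+\|y_j\|),\qquad\|v(x)\|\le\frac87(1+\|y_j\|). \tag{4.5}$$
It follows that $G(x)^Tv(x)>0$ for $x\ne x^*$. It also follows that $h_N(x^*)=0$, so $G(x^*)=0$. Thus (ii) holds, the zero is unique, and $\chi\le2\cdot9/7<3$.

At $y_k$ the last term of (4.4) vanishes. So (4.5) yields $\|G(y_k)\|\ge\mu/8$, and hence $\|F(y_k)\|\ge2\mu^3>\varepsilon$.

Finally, each $h_j$ is $(1/\rho)$-Lipschitz. Hence $G$ has Lipschitz constant at most
$$\frac{2N+1}\rho+\frac98\le\frac{40N+22}\mu.$$
From $n^2\le\mu^{-1/9}/4$ and $\log(1/\mu)\le2\mu^{-1/2}$ we get $N\le\mu^{-11/18}/36$. Since $\mu\le2^{-18}$, this gives $40N+22\le1/(16\mu)$. Therefore $F$ is $1$-Lipschitz. $\square$

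Corollary 3.6 and Theorem 4.2 together determine the complexity.

**Corollary 4.3.** *Let all blocks have size $b$, and let $0<\varepsilon\le(2n)^{-\max\{b,54\}}$. On the class of $1$-Lipschitz maps satisfying (ii) with $\chi\le3$, the optimal deterministic number of evaluations for reaching $\|F(x)\|\le\varepsilon$ is*
$$\Theta\big(nb\log(1/\varepsilon)\big),$$
*with absolute constants. It is attained by Algorithm 2.1 with Choice I and any deterministic rule for $\beta_k$.*

## 5. Conclusion

We extended the convergence theorem of [15], for a modified algorithm, from monotone Lipschitz equations to continuous equations that satisfy the Minty condition after an unknown nonsingular linear transformation. For Lipschitz maps the best residual decreases linearly. At high accuracy the evaluation count of Choice I is optimal among deterministic methods, and it is of order $n^2\log(1/\varepsilon)$ when nothing is known about the transformation.

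The algorithm gives up the $O(n)$ storage of [15]. We do not prove that its whole sequence of iterates converges, and we report no numerical experiments. Two questions remain open: whether the term $nb^2\log(2n\chi)$ in (1.7) is necessary, and whether the lower bound persists when $(M^*)^TF$ is required to be monotone.
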